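# Certifying Reused Policies From Their Boundary Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bowling and Veloso reuse a policy by fixing it on a subproblem, learning the rest, and reading the values of the boundary states. Their guarantee covers policies trained to value all exits equally, and it depends on how stochastic the problem is. We ask what the boundary values certify by themselves, for a policy trained on arbitrary exit rewards. We find the exact worst-case ratio in closed form. With no bound on the rewards, it is positive if and only if the old exit rewards are a concave, strictly increasing function of the new boundary values, passing through the origin. It then equals the last slope of the interpolating curve divided by the first. We also determine how many policies must be tried to find a near-optimal one. For a fixed number $k$ of boundary states, a fixed small tolerance, and effective horizon $H$, the answer is $\Theta((\log H)^{k-1})$ if the trials are chosen in advance, and $\Theta(\log\log H)$ if they may depend on earlier boundary values.

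**Keywords:** Markov decision processes, policy reuse, boundary values, optimality certificates

## 1 Introduction

A policy learned for one task is often still useful on part of the state space when the task changes. Bowling and Veloso [2, 3] fix the policy on that part and relearn it elsewhere. They bound the resulting loss from the values observed on the boundary, without solving the new task.

Their experiments and their theorem concern different policies. The experiments take the fixed part from an earlier problem, in which some exits are worth more than others. The theorem assumes that it was trained with the same reward at every exit. The authors also leave open what should make two problems "similar".

A learner who carries out their procedure holds two numbers for each exit: its worth during training and its worth now. When do these numbers prove that the reuse was harmless?

One might expect that the two lists only need to be nearly proportional. We show that the deciding property is concavity, and we compute the best guarantee for every pair of lists (Theorem 1).

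When one reused policy is not good enough, Bowling and Veloso suggest trying several and comparing their boundaries. We give upper and lower bounds on the number of trials, with matching dependence on the horizon $H$. Trials chosen in advance number a power of $\log H$, where the standard grid [7] uses a power of $H$ (Theorem 2). Adaptive trials number $\log\log H$, where general fixed-point methods [4] use $\log H$ queries (Theorem 3).

Section 2 gives an example, and Section 3 sets up the model. Section 4 states the theorems and explains the ideas behind them. Section 5 covers earlier work and limitations. Full proofs are in the appendices.

## 2 A Two-Exit Example

For this section only, let the discount factor be so close to one that we can ignore it.

A room has exits $t_1$ and $t_2$, which were worth $1$ and $2$ in an earlier problem. At the entrance, the agent can walk safely to $t_1$. It can also gamble, reaching $t_2$ with probability $1/2$ and otherwise getting stuck. The two actions are equally good, and the learned policy gambles.

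In the new problem, $t_2$ leads to a reward of $0.6$. From $t_1$, the agent collects a reward of $1$ with probability $1/70$ and otherwise returns to the entrance. With the old policy fixed, the boundary values are
$$(0.31,\ 0.60).$$
These are almost proportional to $(1,2)$. Yet the reused policy earns only $0.3$ from the entrance, while repeatedly walking to $t_1$ earns $1$.

Now suppose that we had observed
$$(0.29,\ 0.60),$$
which is just as far from proportional. Theorem 1 shows that the reused policy is then at least $0.95$-optimal. This holds for every room, every surrounding problem with rewards in $[0,1]$, and every discount factor.

## 3 Trying a Policy From an Earlier Problem

A *problem* is a finite Markov decision process with discount factor $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. An episode ends at a goal state $g$, which pays $r(g)\ge0$. There are no other rewards. Thus $V^\pi(s)=E[\gamma^\tau r(X_\tau)]$, where $\tau$ is the time at which a goal is reached, and an endless episode pays zero. Policies are deterministic and stationary. As in [2], $\pi$ is *$\alpha$-optimal* if $V^\pi(s)\ge\alpha V^*(s)$ at every state.

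Let $S$ be a set of states. Its *boundary* $T$ consists of the states outside $S$ that can be reached from $S$ in one step. We assume that $S\cup T$ contains no goal, and we write $k=|T|\ge1$.

**Definition 1** *Given* exit rewards $w:T\to(0,\infty)$, *the* subproblem $(S,w)$ *has the dynamics of $S$, and ends with payment $w(t)$ on reaching $t\in T$. We write $\pi_w$ for any policy that is optimal for it at all states of $S$.*

The theorem of [2] concerns $w\equiv1$. A policy cut from the optimal solution of an earlier problem, with the same dynamics on $S$, is also covered. In that case $w$ is the vector of old optimal boundary values, assumed positive.

**Definition 2** *A* trial *of $w$ finds a policy $\pi$ that is optimal among those agreeing with $\pi_w$ on $S$. It reports the* boundary values $v=V^\pi|_T$. *The trial is $\alpha$-optimal if $\pi$ is.*

## 4 Bounding the Loss From Reuse

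### 4.1 Certifying One Trial

Suppose that the goal rewards lie in $[0,R]$, and that a trial of $w$ reports $v\in(0,R)^T$. Plot the points $(v(t),w(t))$. Let $f_0$ be the least concave nondecreasing function on $[0,\infty)$ that has $f_0(0)=0$ and lies on or above these points. It is piecewise linear, rises to $\max w$, and is flat afterwards.

**Definition 3** *The* envelope *$f$ is obtained from $f_0$ by prolonging its last rising segment in place of the flat part. A state $t\in T$ is* sunken *if $w(t)<f(v(t))$. Let*
$$
y=\begin{cases}\min\{w(t): t\text{ is sunken}\}&\text{if some state is sunken,}\\ f(R)&\text{otherwise,}\end{cases}
\qquad
\kappa=\frac yR\,\min_{t\in T}\frac{v(t)}{w(t)}.
$$

**Theorem 1**

*(a) The trial is $\kappa$-optimal. More precisely, at every state,*
$$V^*(s)\le R\min\{1,\ f(V^\pi(s))/y\}.$$

*(b) For every $w$, $R$, $v\in(0,R)^T$ and $\kappa'>\kappa$, there is a problem with rewards in $[0,R]$ in which a trial of $w$ reports $v$ and is not $\kappa'$-optimal. Moreover, $w$ and $\pi_w$ can be taken from the optimal solution of a problem that differs only in its goal rewards.*

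Appendix A contains the proof. The intuition is that a concave relation makes the old policy more averse to risk than the new boundary values warrant. Any improvement on it must take additional risks. Risks cannot be repeated indefinitely without ending the episode, so the improvements have a bounded sum.

A sunken exit is one that the old policy may pass over in favor of a gamble that is now worse. Correcting that mistake involves no risk. The gain can therefore be collected again and again, as in Section 2.

**Special cases.** No state is sunken exactly when $w$ is a concave, strictly increasing function of $v$ that vanishes at zero. Letting $R\to\infty$ gives the following.

**Corollary 1** *If no bound on the rewards is known, the best guarantee implied by $(w,v)$ is zero when some state is sunken. Otherwise it is the last slope of $f$ divided by its first slope.*

**Corollary 2** *For $w\equiv1$, we have $\kappa=1$ if $v$ is constant, and $\kappa=\min_t v(t)/R$ otherwise.*

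We can now check the figures in Section 2, where $w=(1,2)$ and $R=1$.

- For $v=(0.31,0.60)$, the envelope is $f(x)=x/0.3$ and $t_1$ is sunken. So $y=1$ and $\kappa=0.3$.
- For $v=(0.29,0.60)$, neither state is sunken. So $y=2+0.40/0.31$ and $\kappa=0.29\,y>0.95$.

### 4.2 Choosing Trials in Advance

We next look for exit rewards whose trial is $(1-\varepsilon)$-optimal, where $0<\varepsilon<1$. For $\lambda>0$, call a problem *$\lambda$-bounded* if $\lambda\le V^*(t)\le1$ on $T$. Up to the scale of the rewards, this says that the boundary is $\lambda$-equivalent, in the sense of [2], under an optimal policy. Let
$$M=\Big\lceil 1+\frac{2k}{\varepsilon}\ln\frac{4H}{\varepsilon\lambda}\Big\rceil .$$

**Theorem 2**

*(a) There is a list of at most $k!\,(2M)^{k-1}$ exit reward vectors, depending only on $k,H,\lambda,\varepsilon$, such that in every $\lambda$-bounded problem one of their trials is $(1-\varepsilon)$-optimal.*

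*(b) Let $k\ge2$ and $\varepsilon,\lambda\le1/(4k)$, and let $H$ be sufficiently large in terms of $k$ and $\varepsilon$. There is a region $S$, with fixed dynamics, that has the following property. If a collection of policies on $S$ contains, for each $\lambda$-bounded surrounding problem, a member with a $(1-\varepsilon)$-optimal extension, then its size is at least*
$$\Big(\frac{\ln H}{20k\varepsilon}\Big)^{k-1}.$$

For fixed $k$ and $\lambda$ in this range, and large $H$, the answer is therefore $\Theta\big((\varepsilon^{-1}\log H)^{k-1}\big)$. The list in (a) does not depend on the region. By (b), tailoring it to the region saves only a constant factor in the worst case.

The upper bound uses the mirror image of Theorem 1. It is safe to train on a slightly convex distortion of the optimal boundary values. Such a distortion can move every gap between consecutive values onto a geometric scale, and only about $\log H$ orders of magnitude matter. This rounding device is known from other settings (see Section 5).

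### 4.3 Choosing Trials Adaptively

A *procedure* knows $k,H,\lambda,\varepsilon$. It chooses exit rewards one vector at a time and sees only the reported boundary values. It has no control over ties in the choice of $\pi_w$.

**Theorem 3**

*(a) There is a deterministic procedure that, in every $\lambda$-bounded problem, makes at most*
$$k(k+1)\ln\big(k(M+1)\big)+2$$
*trials, the last of which is $(1-\varepsilon)$-optimal.*

*(b) Let $k\ge2$, and let $H$ be sufficiently large in terms of $k$. Suppose that a procedure, possibly randomized, ends with a $\tfrac23$-optimal trial with probability at least $\tfrac12$ in every $\tfrac14$-bounded problem. Then it makes $\Omega(k\log\log H)$ trials in the worst case.*

For fixed $k\ge2$, $\varepsilon\le1/3$ and $\lambda\le1/4$, the number of trials needed is thus $\Theta(\log\log H)$.

The procedure treats $w$ as a promise and compares it with the values $v$ that are delivered. If $v\ge w$, every candidate below $w$ has been achieved and can be set aside. Otherwise, the exit with the largest shortfall rules out a cone of candidates. A suitable choice of $w$ removes a fraction $1/(k+1)$ of the candidates in either case.

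## 5 Discussion

**Bounds from boundary values.** The bound of [2] uses the discount factor and the probability that an optimal action lowers the optimal value. Theorem 1 uses neither and allows any positive exit rewards. It is the best bound that depends only on $(w,v,R)$. A bound with more information, such as theirs, can be stronger on a particular problem. Comparing attitudes to risk through concave transformations goes back to Pratt [9].

**Collections of local policies.** Dean and Lin [6] repeatedly solve regions against updated boundary values. Hauskrecht et al. [7] show that exit rewards within $\eta$ of the optimal values lose at most $2\eta\gamma H$. Their grid gives a list of order $(H/(\lambda\varepsilon))^k$ for our task. Parr [8] and Watanabe et al. [10] adapt the collection to the region by approximating its optimal response to boundary values. Theorem 2 is exponentially smaller than the grid bound in its dependence on $H$. Those papers also handle many regions at once, whereas we treat one subproblem, or a union with $k$ boundary states in total.

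**Borrowed tools.** Lemma 2 below is a version of the convex rounding of value gaps in [1, Lemma 4.1]. That paper credits the device, for Markov decision processes, to Asadi and Chatterjee. Lemma 3 is the existence of a splitter in the sense of Tokuyama and Nakano, and our proof follows Comăneci and Joswig [5, Theorem 15].

Eliminating cones of candidates around a balanced point follows Chen, Li and Yannakakis [4]. Their method for general contractions would use $\mathrm{poly}(k)\log(H/(\lambda\varepsilon))$ evaluations of the boundary Bellman operator here.

The new parts are Theorem 1, the two lower bounds, and the reduction that lets these tools work from the boundary values of a trial.

**Limitations.** The bounds in Theorem 3 differ by a factor of $k$ as $H$ grows. The procedure saves trials, but choosing them takes time exponential in $k$.

We also assume that subproblems are solved exactly, and errors there can compound. Let a single boundary state pay $1$ with probability $\delta$ and otherwise return to $S$. Let the fixed policy get stuck with probability $1-\sigma$ on each passage, although a sure passage is available. Its value is at most $\delta/(1-\sigma)$, while the optimum tends to $1$ as $\gamma\to1$. So the single factor $\sigma$ in [2, Theorem 2] does not suffice.

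## 6 Conclusion

For the purpose of certifying reuse, an earlier problem is similar to a new one when its boundary values are a concave and nearly linear function of those now observed. Theorem 1 measures this similarity exactly. When the first attempt at reuse fails, the boundary values also guide the search for a near-optimal policy, and a doubly logarithmic number of trials is necessary and sufficient.

## A Proof of Theorem 1

We use Jensen's inequality in the following form. If $\phi$ is concave on $[0,\infty)$ with $\phi(0)=0$, and $p_i\ge0$ with $\sum p_i\le1$, then
$$\textstyle\sum_i p_i\phi(x_i)\le\phi\big(\sum_i p_ix_i\big).\tag{1}$$
The inequality is reversed for convex $\phi$.

**Proof of (a).** Write $V=V^\pi$. Let $W$ be the optimal value function of $(S,w)$, with $W=w$ on $T$. Put
$$\chi(x)=R\min\{1,x/y\},\qquad \phi=\chi\circ f.$$
Both functions are concave, nondecreasing, and zero at zero. Define $U=\chi\circ W$ on $S$ and $U=\phi\circ V$ elsewhere. We make three observations.

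1. On $T$ we also have $U=\chi\circ W$. If $t$ is not sunken, then $w(t)=f(v(t))$. If it is sunken, both numbers are at least $y$, so $\chi$ sends both to $R$.

2. We have $U\le\phi\circ V$ everywhere. For $s\in S$, let $p(t)$ be the discounted probability that $\pi_w$ exits at $t$. By (1),
$$\textstyle W(s)=\sum_t p(t)w(t)\le\sum_t p(t)f(v(t))\le f\big(\sum_t p(t)v(t)\big)=f(V(s)).$$

3. We have $U\ge r$ on the goals. Indeed $y\le f(R)$, so $\phi(R)=R$, and concavity gives $\phi(x)\ge x$ on $[0,R]$.

Fix a non-goal state $s$ and an action with transition probabilities $P(\cdot)$.

If $s\in S$, then $W(s)\ge\gamma\sum P(s')W(s')$. Applying $\chi$, and using (1) and observation 1, gives
$$\textstyle U(s)\ge\gamma\sum P(s')U(s').$$

If $s\notin S$, then $V(s)\ge\gamma\sum P(s')V(s')$, because $\pi$ is optimized outside $S$. Applying $\phi$, and using (1) and observation 2, gives the same inequality for $U$.

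So $U$ dominates its own Bellman backup and, by observation 3, the goal rewards. Hence $V^*\le U\le\phi\circ V$. Finally, $f(x)\le x\max_t w(t)/v(t)$, which gives $\phi(x)\le x/\kappa$. ◇

**Proof of (b).** We first choose a state $t^*$ and a subprobability vector $p$ on $T\setminus\{t^*\}$. Write $x_0=p\cdot v$ and $y_0=p\cdot w$.

- *Some state is sunken.* Let $t^*$ be sunken with $w(t^*)=y$. Since $y\le\max w$, the point $(f^{-1}(y),y)$ is a convex combination of the origin and plotted points on the graph of $f$. Let $p$ give the weights of those points. Then $y_0=y$.
- *No state is sunken.* Let $t^*$ maximize $v$. Let $p$ be the unit mass on a state with the largest strictly smaller value of $v$, or $p=0$ if there is none. Then $y_0=f(x_0)$, and $f$ is affine on $[x_0,\infty)$.

In both cases $x_0<v(t^*)$ and $q:=y_0/w(t^*)\le1$. Let $t_1$ minimize $v/w$, and let $\theta=\min w$.

The region contains a trap $\bot$, which loops forever and receives all unspecified probability. It contains a state that moves uniformly to $T$, so that its boundary is all of $T$. It also contains two states with a choice:

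| State | Action A | Action B |
|---|---|---|
| $e$ | move according to $p$ | move to $t^*$ with probability $q$ |
| $s_0$ | move to $t_1$ with probability $\theta/w(t_1)$ | move to $t^*$ with probability $\theta/w(t^*)$ |

The two actions tie under $w$. Let $\pi_w$ choose A at both states.

There are no choices outside $S$. Each $t\ne t^*$ moves to its own goal, with reward $v(t)/\gamma$. The state $t^*$ moves to a goal with reward $R$ with probability
$$\delta=\frac{v(t^*)-\gamma^2x_0}{\gamma R-\gamma^2x_0},$$
and otherwise moves to $e$. For $\gamma$ close to $1$, all rewards lie in $[0,R]$ and $0<\delta<1$. The trial reports exactly $v$.

The policy that chooses B has value
$$\frac{\gamma\delta R}{1-\gamma^2(1-\delta)q}\tag{2}$$
at $t^*$. As $\gamma\to1$, we have $\delta\to\delta_1>0$, where $v(t^*)=\delta_1R+(1-\delta_1)x_0$.

In the first case $q=1$, so (2) tends to $R=Rw(t^*)/y$. In the second case, affinity gives $w(t^*)=\delta_1f(R)+(1-\delta_1)y_0$. The denominator of (2) then tends to $\delta_1y/w(t^*)$, and (2) again tends to $Rw(t^*)/y$. Therefore
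$$\limsup_{\gamma\to1}\frac{V^\pi(s_0)}{V^*(s_0)}\le\frac{\theta\,v(t_1)/w(t_1)}{\theta R/y}=\kappa .$$

For the last assertion, keep the transitions. Give the goal after each $t\ne t^*$ the reward $w(t)/\gamma$, and give the goal after $t^*$ the reward
$$\frac{w(t^*)-\gamma^2(1-\delta)y_0}{\gamma\delta}\ge0.$$
The function $W$ then solves the Bellman optimality equations of the whole problem. So its optimal boundary values are $w$, and $\pi_w$ is part of an optimal policy. ◇

The ties are not essential. Once $\gamma$ is fixed, slightly lowering the success probabilities of B makes $\pi_w$ unique and changes $V^*$ by arbitrarily little.

## B Proof of Theorem 2

For $z\in[0,\infty)^T$, cut each episode at the first time $n\ge1$ at which it is in $T$, and pay $\gamma^nz(X_n)$. Goals reached earlier pay as usual. Let $G(z)$ be the optimal value of this cut problem on non-goal states. Let $G_w(z)$ be its optimal value when $\pi_w$ is imposed on $S$. Write $F$ and $F_w$ for their restrictions to $T$, and let $u=V^*|_T$.

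The principle of optimality gives $G(u)=V^*$ and, for a trial of $w$, $G_w(v)=V^\pi$. Also,
$$G_w(w)=G(w),\tag{3}$$
because a cut episode that is in $S$ ends at its next exit, and $\pi_w$ is optimal for that.

Under any policy, the cut value has the form $\sum_g p(g)r(g)+\sum_t p(t)z(t)$, with nonnegative weights of total at most $\gamma$. So these maps are monotone, and both $F$ and $F_w$ satisfy
$$F(z)(t)-F(z')(t)\le\gamma\max\{0,\ \max(z-z')\}.\tag{4}$$

Call $z$ *attainable* if $z\le F(z)$. Define the cones
$$K_0(w)=\{z:z\le w\},\qquad K_t(w)=\{z:\ z(t)-w(t)=\max(z-w)\ge0\}\quad(t\in T).$$

**Lemma 1** *Suppose that a trial of $w$ reports $v$.*

*(i) The vector $v$ is attainable, and so is any coordinatewise maximum of attainable vectors.*

*(ii) If $w-v$ has a positive maximum at $t$, then $K_t(w)$ contains no attainable vector.*

*(iii) If $w$ is attainable and $w\ge(1-\varepsilon)u$, then the trial is $(1-\varepsilon)$-optimal.*

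**Proof.** (i) We have $v=F_w(v)\le F(v)$. The statement about maxima follows from monotonicity.

(ii) By (3) and (4),
$$F(w)(t)=F_w(w)(t)\le v(t)+\gamma\,(w(t)-v(t))<w(t).$$
For $z\in K_t(w)$, (4) then gives $F(z)(t)\le F(w)(t)+z(t)-w(t)<z(t)$.

(iii) The attainable vector $w$ lies in every $K_t(w)$, so (ii) forces $w\le v$. Hence
$$V^\pi=G_w(v)\ge G_w(w)=G(w)\ge G((1-\varepsilon)u)\ge(1-\varepsilon)G(u)=(1-\varepsilon)V^*.$$
The last inequality uses $r\ge0$. ◇

Put $d=\varepsilon\lambda/(2H)$ and $\xi=1-\varepsilon/(2k)$. Let $Q$ be the set of integer powers of $\xi$ in $[d/2,1]$, so that $|Q|\le M$. Let $Z$ be the set of vectors on $T$ whose smallest entry lies in $Q$, and whose consecutive differences, after sorting, lie in $Q\cup\{0\}$. Then $|Z|\le k!\,(M+1)^k$.

**Lemma 2** *In every $\lambda$-bounded problem, some $z^*\in Z$ is attainable and satisfies $z^*\ge(1-\varepsilon)u$.*

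**Proof.** Let $c=\varepsilon\lambda/2$. The interval $[u(t)-c,\ u(t)-\gamma c]$ has length $d$, so it contains a multiple $z(t)$ of $d$. By (4), $F(z)\ge u-\gamma c\ge z$. Also $(1-\varepsilon/2)u\le z\le1$.

Let $a_1<\dots<a_m$ be the distinct entries of $z$, and let $a_0=0$. Each gap $a_i-a_{i-1}$ lies in $[d,1]$. Set $\sigma_{m+1}=1$. For $i=m,\dots,1$, choose $\sigma_i\in(\xi\sigma_{i+1},\sigma_{i+1}]$ so that $\sigma_i(a_i-a_{i-1})$ is a power of $\xi$. Every $\sigma_i$ is at least $\xi^k\ge1-\varepsilon/2$, so these powers belong to $Q$.

Let $\psi$ be the continuous function with $\psi(0)=0$, slope $\sigma_i$ on $[a_{i-1},a_i]$, and slope $1$ beyond $a_m$. It is convex and increasing, and $(1-\varepsilon/2)x\le\psi(x)\le x$. So $z^*=\psi\circ z$ belongs to $Z$, and $z^*\ge(1-\varepsilon)u$.

Fix $t$, and take the weights $p$ of a policy achieving $F(z)(t)$. By $r\ge\psi\circ r$ and the convex form of (1),
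$$F(z^*)(t)\ge\sum_gp(g)\psi(r(g))+\sum_{t'}p(t')\psi(z(t'))\ge\psi(F(z)(t))\ge z^*(t).\qquad◇$$

**Proof of (a).** By Lemmas 1 and 2, the trial of $z^*$ is $(1-\varepsilon)$-optimal. Scaling $w$ does not change its optimal policies, so divide each vector in $Z$ by its smallest entry. Each of the $k-1$ sorted differences is then $0$ or $\xi^n$ with $|n|<M$. This leaves at most $k!\,(2M)^{k-1}$ vectors. ◇

**Proof of (b).** Let
$$\theta=1+8k\varepsilon\le3,\qquad L=\Big\lfloor\frac{\ln(\sqrt H/2)}{\ln\theta}\Big\rfloor,\qquad g_j=\frac{\theta^j}{\sqrt H}\le\frac12\quad(1\le j\le L).$$
Take $H\ge5$ large enough that $L\ge\ln H/(20k\varepsilon)$ and $5L/\sqrt H\le\varepsilon$.

The boundary is $\{t_1,\dots,t_k\}$. The region consists of a trap and states $e_{ij}$ for $i<k$ and $j\le L$. At $e_{ij}$, the agent can walk to $t_i$. It can also gamble, reaching $t_k$ with probability $1-g_j$ and the trap otherwise.

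Each $J\in\{1,\dots,L\}^{k-1}$ defines a surrounding problem with no further choices. Let $h=1/(k\sqrt H)$.

- For $i<k$, the state $t_i$ moves to a uniformly random $e_{ij}$ with $j\ge J_i$.
- The state $t_k$ moves to a goal with reward $1$ with probability $h$, moves to each $t_i$ ($i<k$) with probability $h/g_{J_i}$, and otherwise stays put.

Fix a policy on $S$. Let $A_i$ be the set of $j\ge J_i$ for which it gambles at $e_{ij}$. Its Bellman equations give $V(t_i)=(1-x_i)V(t_k)$, where
$$1-x_i=\frac{\sum_{j\in A_i}(1-g_j)}{|A_i|+(L-J_i+1)(\gamma^{-2}-1)},\qquad
\frac1{V(t_k)}=1+\sum_{i<k}\frac{x_i}{g_{J_i}}+\frac{\gamma^{-1}-1}{h}.$$

If every $A_i=\{J_i\}$, then $x_i\le g_{J_i}+3L/H$. Thus
$$1/V^*(t_k)\le k(1+5L/\sqrt H)\le k(1+\varepsilon).$$
For the same policy $1-x_i\ge1/3$, so the problem is $1/(4k)$-bounded.

For any policy, $x_i$ is at least the average of $g_j$ over $A_i$, and $x_i=1$ if $A_i$ is empty. So $x_i\ge g_{J_i}$ always, and $x_i\ge g_{J_i}(1+\theta)/2$ if $A_i\ne\{J_i\}$. In the latter case $1/V(t_k)\ge k(1+4\varepsilon)$, and
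$$\frac{V(t_k)}{V^*(t_k)}\le\frac{1+\varepsilon}{1+4\varepsilon}<1-\varepsilon.$$

A policy can therefore be $(1-\varepsilon)$-optimal only if each $J_i$ is the largest $j$ for which it gambles at $e_{ij}$. It serves at most one of the $L^{k-1}$ problems. ◇

## C Proof of Theorem 3

**Lemma 3** *For every finite nonempty $C\subset(0,\infty)^T$, there is a positive vector $w$ such that each of the $k+1$ cones at $w$ contains at least $|C|/(k+1)$ points of $C$.*

**Proof.** Consider
$$\Phi(w)=\sum_{z\in C}\max\{0,\max(z-w)\}+\frac{|C|}{k+1}\sum_tw(t).$$
A maximum of $k+1$ numbers is at least their average, so $\Phi$ is bounded below. It is convex and piecewise linear, so it has a minimizer $w$.

Lowering $w(t)$ changes $\Phi$ at the initial rate $|C\cap K_t(w)|-|C|/(k+1)$. Raising all coordinates together changes it at the initial rate $|C\cap K_0(w)|-|C|/(k+1)$. All these rates must be nonnegative. Since $K_0(w)$ meets $C$, the vector $w$ is positive. ◇

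**Proof of (a).** Start with $C=Z$, and repeat the following while $C$ is nonempty.

1. Choose $w$ by Lemma 3. Run its trial and read $v$.
2. If $w\le v$, remove $K_0(w)$ from $C$. Otherwise remove $K_t(w)$, where $t$ maximizes $w-v$.

Finish with a trial of $\bar w$, the coordinatewise maximum of all reported vectors.

Each round removes at least a fraction $1/(k+1)$ of $C$. So there are at most $(k+1)\ln|Z|+1$ rounds, and $|Z|\le(k(M+1))^k$ gives the stated count.

The vector $z^*$ of Lemma 2 is removed in some round. By Lemma 1(ii), it must be removed as part of $K_0(w)$. In that round $z^*\le w\le v$, so $\bar w\ge z^*\ge(1-\varepsilon)u$. By Lemma 1(i), $\bar w$ is attainable. By Lemma 1(iii), its trial is $(1-\varepsilon)$-optimal. ◇

**Proof of (b).** We build a chain of $m=\lfloor k/2\rfloor$ stages. Each hides a number, and reveals nothing until the earlier stages are set correctly.

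Let $L$ be the largest integer with $L^{3L+1}\le H$. For large $H$, we have $L\ge70m$ and $\log L\ge\frac12\log\log H$. Put
$$h=L^{-3L},\qquad g_j=L^{3(j-L-1)}\quad(1\le j\le L+1).$$

*The problems.* Fix $J\in\{1,\dots,L\}^m$. Stage $i$ has boundary states $a_i,b_i$ and states $e_i,e_i'$ in $S$. The region also contains a trap $\bot$. Let $a_0$ be a goal with reward $1$.

Every boundary state can *quit* by moving to a goal with reward $1/2$. Quitting is worth $c=\gamma/2$, so the problem is $\frac14$-bounded. If $k$ is odd, add a boundary state that can only quit, and a state of $S$ leading to it. The other actions are as follows.

- From $a_i$: move to $e_i$.
- From $b_i$: move to $a_{i-1}$ with probability $h$, and otherwise to $e_i'$.
- From $e_i$: either *return* to $a_i$, or *climb*, reaching $b_i$ with probability $1-g_{J_i}$ and $\bot$ otherwise.
- From $e_i'$, action $0$: move to $\bot$ with probability $2h$, and otherwise to $b_i$.
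- From $e_i'$, action $j\in\{1,\dots,J_i\}$: move to $a_i$ with probability $h/(L^2g_j)$, to $\bot$ with probability $hj/L^2$, and otherwise to $b_i$.

Ties in $\pi_w$ are broken in a fixed order that does not depend on $J$.

*The optimal value.* Consider the policy that, in every stage, never quits, climbs, and takes action $J_i$. For this policy,
$$V(a_i)=\gamma^2(1-g_{J_i})V(b_i)\ge(1-g_{J_i}-2/H)V(b_i).$$
Substituting this into the equation for $b_i$ gives
$$V(b_i)\ge\gamma hV(a_{i-1})+\Big(1-h-\frac{2h}L-\frac4H\Big)V(b_i).$$
Since $H\ge L/h$, we get $V(b_i)\ge\gamma V(a_{i-1})/(1+6/L)$, and hence $V(a_i)\ge(1-7/L)V(a_{i-1})$. Therefore $V^*(a_m)\ge1-7m/L\ge0.9$.

*What a trial reveals.* Let $x_i=1-w(a_i)/w(b_i)$. Call stage $i$ *low* if $x_i<g_{J_i}$, *high* if $x_i\ge g_{J_i+1}$, and a *hit* otherwise. In a hit, $w$ determines $J_i$. At $e_i'$, the policy $\pi_w$ minimizes the loss
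$$\ell_0=2h,\qquad \ell_j=\frac h{L^2}\Big(j+\frac{x_i}{g_j}\Big)\quad(j\ge1)$$
over the available actions.

Let $i$ be the first stage that is not a hit. The values in earlier stages are determined by $w$, because those stages cannot reach later ones.

If stage $i$ is high, then $\ell_j>hL\ge2h$ for $1\le j\le J_i$, so action $0$ is chosen. Thus
$$v(b_i)=\max\{c,\ \gamma h\,v(a_{i-1})+\gamma^2(1-h)(1-2h)\,v(b_i)\},$$
where we read $v(a_0)$ as $1$. Since $h+(1-h)(1-2h)/2\le1/2$, the unique solution is $v(b_i)=c$. It follows that $v(a_i)=c$.

If stage $i$ is low, then $e_i$ returns to $a_i$, so again $v(a_i)=c$. Here $\ell_{J_i}<\ell_0$. For $J_i<j\le L$, the formula for $\ell_j$ gives
$$\ell_j-\ell_{J_i}=\frac h{L^2}\Big(j-J_i-x_i\big(g_{J_i}^{-1}-g_j^{-1}\big)\Big)>0.$$
So the chosen action minimizes $\ell_j$ over all of $1,\dots,L$, and does not depend on $J_i$. Neither does $v(b_i)$.

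In both cases, the later stages can obtain reward only by quitting or by reaching $a_i$, which is worth $c$. All their boundary values therefore equal $c$.

This has two consequences. First, a trial that does not hit every stage has $v(a_m)=c<\frac23\cdot0.9$, and is not $\frac23$-optimal. Second, the report $v$ is a function of $w$ and of the *outcome*, meaning the list of labels up to and including the first low or high. This also holds when every stage is a hit, since $w$ then determines $J$.

*Counting information.* Draw $J$ uniformly. Fix the procedure's random choices so that it succeeds with probability at least $\frac12$ over $J$.

Given the outcomes so far, some prefix of $J$ is known, the next coordinate is uniform on an interval, and the remaining coordinates are independent and uniform. In a new trial, the labels on the known prefix are predetermined. Each wholly unconstrained stage, if reached, is hit with probability at most $1/L$. So the expected number of labels read beyond the known prefix is at most
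$$1+1+L^{-1}+L^{-2}+\dots\le3.$$
Each outcome therefore has conditional entropy at most $3\log_23<5$ bits.

A successful final trial determines $J$. If the procedure makes at most $N$ trials, Fano's inequality gives $5N\ge\frac12m\log_2L-1$. Hence $N=\Omega(k\log\log H)$. ◇

## References

[1] Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026. The work of Asadi and Chatterjee is cited there as reference 2, Lemma 6.10.

[2] Mike Bowling and Manuela Veloso. Reusing learned policies between similar problems. Carnegie Mellon University, 1998.

[3] Michael Bowling and Manuela Veloso. Bounding the suboptimality of reusing subproblems. In *Proceedings of IJCAI-99*, pages 1340–1345, 1999.

[4] Xi Chen, Yuhao Li, and Mihalis Yannakakis. Computing a fixed point of contraction maps in polynomial queries. arXiv:2403.19911, 2024.

[5] Andrei Comăneci and Michael Joswig. Tropical medians by transportation. arXiv:2205.00036, 2022.

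[6] Thomas Dean and Shieu-Hong Lin. Decomposition techniques for planning in stochastic domains. In *Proceedings of IJCAI-95*, 1995.

[7] Milos Hauskrecht, Nicolas Meuleau, Leslie Pack Kaelbling, Thomas Dean, and Craig Boutilier. Hierarchical solution of Markov decision processes using macro-actions. In *Proceedings of UAI-98*, 1998.

[8] Ronald Parr. Flexible decomposition algorithms for weakly coupled Markov decision problems. In *Proceedings of UAI-98*, 1998.

[9] John W. Pratt. Risk aversion in the small and in the large. *Econometrica*, 32:122–136, 1964.

[10] Kazuki Watanabe, Marck van der Vegt, Ichiro Hasuo, Jurriaan Rot, and Sebastian Junges. Pareto curves for compositionally model checking string diagrams of MDPs. arXiv:2401.08377, 2024.
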